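\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\db}{\bar\partial}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{\large\bf ONE PHASE SENSOR DETERMINES THE LONG-TIME DYNAMICS OF THE TWO-DIMENSIONAL CAHN--HILLIARD NAVIER--STOKES SYSTEM FOR A GENERIC STEADY MASS SOURCE}
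\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-dimensional Cahn--Hilliard Navier--Stokes system with constant viscosity and mobility, no-slip walls, prescribed total mass, and a polynomial or logarithmic potential. The only measurement is the value of the phase variable at one given interior point. We prove that, for a Baire-generic smooth steady mass source of zero mean, this signal on any time interval determines both the phase and the velocity on the global attractor. The viscosity and the smooth steady body force are arbitrary and are not perturbed, and the source needs to be perturbed only in an arbitrarily small disc around the sensor. For the same sources, two solutions whose signals approach each other converge to each other, and finitely many samples of the signal embed the attractor in a Euclidean space. For polynomial potentials, every bounded mean-zero control with finite infinite-horizon one-point tracking cost drives the whole state to the target solution. The proof uses rapidly oscillating steady sources, which alter the reading of the sensor far more than they alter the dynamics.
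\end{abstract}

\setcounter{section}{1}
\section*{Introduction}

A probe placed in a binary fluid typically records the concentration at a single location. When such records are used to control the flow, it matters whether a flow that produces the desired records is the desired flow, and how many probes are needed to guarantee this. In this work we show that, for the long-time dynamics in two dimensions and a generic mass source, one probe is enough and the velocity need not be measured at all.

Let $\Omega\subset\R^2$ be a bounded connected domain with smooth boundary. We study the Cahn--Hilliard Navier--Stokes (CHNS) system
\begin{align}
\varphi'+\uu\cdot\nabla\varphi&=\Delta\mu+U, &&\text{in }\Omega,\label{s1}\\
\mu&=-\Delta\varphi+F'(\varphi), &&\text{in }\Omega,\label{s2}\\
\uu'-\nu\Delta\uu+(\uu\cdot\nabla)\uu+\nabla\pi&=\mu\nabla\varphi+\ff,\qquad \nabla\cdot\uu=0, &&\text{in }\Omega,\label{s3}\\
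\partial_n\varphi=\partial_n\mu&=0,\qquad \uu=\mathbf 0, &&\text{on }\partial\Omega.\label{s4}
\end{align}
The potential $F$ is a polynomial, such as $(1-s^2)^2/4$, or the logarithmic potential. The mass source $U$ and the body force $\ff$, which may be zero, are smooth and independent of time. The source has zero mean, so the mean $m$ of $\varphi$ is conserved, and we regard $m$ as known. We fix $x_0\in\Omega$ and call $t\mapsto\varphi(x_0,t)$ the \emph{signal} of a solution.

Our starting point is the work of Dharmatti and Greeshma \cite{DG}. They use the mass source as a control, track the phase at finitely many points, and obtain optimal controls and first-order conditions; see also \cite{DG2}. Their cost still contains the velocity on all of $\Omega$, and they do not ask what the point values say about the rest of the state.

This question belongs to the theory of determining nodes. Foias and Temam \cite{FT84} proved that sufficiently many, sufficiently dense velocity nodes determine the long-time behaviour of the Navier--Stokes equations. The bounds on their number in \cite{JT} grow with the Grashof number, and those in \cite{FR,KR} grow with the dimension of the attractor. In one space dimension, two nodes suffice for the Ginzburg--Landau equation \cite{Ku} and four for the Kuramoto--Sivashinsky equation \cite{FK}. For the CHNS system, attractors are constructed in \cite{GG}, and the data assimilation schemes of \cite{YX,Sun} use observations on a mesh covering the domain.

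Delay embedding theorems \cite{Ta,SYC,Ro} need only one scalar observable, and Kalantarov, Kostianko and Zelik \cite{KKZ} used them to obtain a single determining functional for semilinear parabolic equations with generic forcing. There the observable is a generic function of the whole state, so it cannot be prescribed to be a point value. Navarrete and Viswanath \cite{NV} fix the observable and perturb the dynamics, in finite dimensions and with perturbations that depend on the state.

We prove that, for $U$ in a residual set, the signal on any time interval determines a trajectory on the global attractor (Theorem \ref{main}). No smallness condition is imposed on $\ff$, $U$, $1/\nu$ or $\Omega$. The fluid is neither observed nor perturbed. The only free parameter is a scalar function of $x$, added to the phase equation in an arbitrarily small disc around $x_0$. As far as we know, for the CHNS system this is the first result in which the number of point sensors is independent of the physical parameters, and the first in which point values of the phase alone suffice. Genericity cannot be dropped (Remark \ref{example}).

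The proof has three steps. First, a steady source oscillating on a small scale adds to every solution a ripple of amplitude $\varepsilon$. The height of the ripple at $x_0$ depends on the derivatives of the solution there. Once the ripple is subtracted, the original equation holds up to an error of size almost $\varepsilon^2$. Thus the source acts as a perturbation of the \emph{observable}, and a counting argument in the spirit of \cite{SYC} applies. Second, the observables obtained in this way are very special, and we must show that there are enough of them. We enlarge the class by making high derivatives of $U$ at $x_0$ large, which costs nothing in a given $C^k$ norm. An explicit computation with the capillary coupling shows that the enlarged class is rich enough. Third, stationary solutions are treated by a second-order transversality argument. The capillary coupling is used for a different purpose, to control the velocity by a scalar force, in \cite{HMW}.

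Section 2 fixes the notation and collects properties of trajectories. Section 3 contains the main theorem and its proof. Section 4 gives the consequences for asymptotic determination, tracking and sampling. Section 5 supplies the estimate needed for the logarithmic potential, and the remaining dissipative estimates are in the Appendix.

\section{Notations and Preliminary results}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\langle g\rangle$ for the mean of $g$ over $\Omega$, and $L^2_0$ for the functions of zero mean. The spaces $\mathbb G_{div}$ and $\mathbb V_{div}$ are the closures in $L^2$ and $H^1$ of the divergence-free test fields, $\mathbb P$ is the Leray projection, and $\mathcal S$ is the Stokes operator. The following assumptions hold throughout.
\begin{enumerate}
\item[\textbf{[A1]}] Either $F$ is a polynomial of even degree at least four with positive leading coefficient and $I=\R$, or $I=(-1,1)$ and
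\begin{equation}\label{log}
F(s)=\tfrac{\vartheta}{2}\big((1+s)\log(1+s)+(1-s)\log(1-s)\big)-\tfrac{\vartheta_c}{2}s^2,\qquad \vartheta>0,\ \vartheta_c\in\R .
\end{equation}
\item[\textbf{[A2]}] The data $\nu>0$, $m\in I$, $\ff\in C^\infty(\bar\Omega;\R^2)$ and $U_*\in C^\infty(\bar\Omega)\cap L^2_0$ are fixed.
\item[\textbf{[A3]}] The sets $\omega\Subset B\Subset\Omega$ are open discs centred at $x_0$.
\end{enumerate}
The set of sources is
\[
\cU=U_*+\cU_0,\qquad \cU_0=\{V\in C^\infty(\bar\Omega):\ \operatorname{supp}V\subset\bar\omega,\ \langle V\rangle=0\},
\]
with the $C^\infty$ topology. It is completely metrizable. A subset is \emph{residual} if it contains a countable intersection of open dense sets, and such a subset is dense.

On $X^0=L^2_0\times\mathbb G_{div}$ let $\mathbb A=\operatorname{diag}(\Delta_N^2,\nu\mathcal S)$, where $\Delta_N$ is the Neumann Laplacian. Put $X^s=D(\mathbb A^s)$ and $X=X^{3/4}\subset H^3\times H^{3/2}$. We identify $z=(\varphi,\uu)$ with $(\varphi-m,\uu)$. A \emph{state} is an element of $X$ with $\varphi(\bar\Omega)\subset I$; in particular, all states have mean $m$. The system \eqref{s1}--\eqref{s4} reads
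\begin{equation}\label{abs}
z'+\mathbb Az=\mathbb B(z)+(U,\mathbb P\ff),\qquad
\mathbb B(z)=\big(\Delta F'(\varphi)-\uu\cdot\nabla\varphi,\ -\mathbb P\dv(\uu\otimes\uu+\nabla\varphi\otimes\nabla\varphi)\big),
\end{equation}
and $\mathbb B$ is analytic from the open set of states into $X^0$. The next result is of a standard type \cite{GG,GMT}. It is proved, with the source included, in the Appendix and Section 5.

\begin{prop}[Dissipativity]\label{diss}
For $R>0$ there are a constant $C_R$ and a compact interval $I_R\subset I$ with the following property. If $U\in L_0^2$ and $\|U\|\le R$, every state $z_0$ generates a unique global solution of \eqref{abs}, and
\[
\|z(t)\|_{X^{7/8}}\le C_R,\qquad \varphi(\bar\Omega,t)\subset I_R\qquad\text{for }t\ge t_0(R,\|z_0\|_X).
\]
If $F$ is a polynomial, this also holds for sources in $L^\infty(0,\infty;L^2_0)$ of norm at most $R$.
\end{prop}

Let $\cK(U)$ be the set of solutions defined on $\R$ and bounded in $X$. The global attractor is $\mathcal A(U)=\{z(0):z\in\cK(U)\}$.

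On a disc in $\Omega$ write $\uu=\nabla^\perp\Psi=(-\partial_2\Psi,\partial_1\Psi)$, with $\Psi=0$ at the centre, and let $Z=(\varphi,\Psi)$. Set
\[
\partial=\tfrac12(\partial_1-i\partial_2),\quad \db=\tfrac12(\partial_1+i\partial_2),\qquad
\alpha=\db\varphi,\quad \beta=\db\Psi,\quad\bar\alpha=\partial\varphi,\quad\bar\beta=\partial\Psi,\qquad \kappa=\frac{i}{2\nu}.
\]
For $\{g,h\}=\nabla^\perp g\cdot\nabla h$ we have $\{g,h\}=2i(\db g\,\partial h-\partial g\,\db h)$ and $\{g,\Delta g\}=4i\big(\partial^2(\db g)^2-\db^2(\partial g)^2\big)$. The curl of \eqref{s3} is $\Delta\Psi'+\{\Psi,\Delta\Psi\}-\nu\Delta^2\Psi=\{\varphi,\Delta\varphi\}+\curl\ff$. Therefore $\cN(Z)=S_U:=\frac1{16}(U,-\nu^{-1}\curl\ff)$, where
\begin{equation}\label{N}
\begin{aligned}
\cN_1(Z)&=\partial^2\db^2\varphi+\tfrac1{16}\partial_t\varphi+\tfrac i8(\beta\bar\alpha-\bar\beta\alpha)-\tfrac14\partial\db F'(\varphi),\\
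\cN_2(Z)&=\partial^2\db^2\Psi-\tfrac1{4\nu}\partial\db\partial_t\Psi+\tfrac\kappa2\partial^2(\alpha^2-\beta^2)-\tfrac\kappa2\db^2(\bar\alpha^2-\bar\beta^2).
\end{aligned}
\end{equation}
After expansion, each monomial in \eqref{N} contains at most two $\partial$'s, at most two $\db$'s, and at most four derivatives in all. Apart from $\partial^2\db^2Z$, no factor carries more than three space derivatives.

\begin{prop}[Regularity and compactness]\label{reg}
Let $U\in L_0^2$, $\|U\|\le R$ and $z\in\cK(U)$.
\begin{enumerate}
\item[(i)] The trajectory $z$ extends to a bounded holomorphic function on a strip around $\R$, with values in the complexification of $X^1$. The width and the bound depend only on $R$. Locally uniformly in $t>0$, each $\partial_t^lz(t)\in X$ is a Lipschitz function of $z(0)\in\mathcal A(U)$.
\item[(ii)] If $U\in C^k(\bar\Omega)$, each $\partial_t^lZ$ is bounded in $C^{k+3,1/2}_{loc}$ in terms of $\|U\|_{C^k}$, uniformly for $t$ in a narrower strip.
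\item[(iii)] If $U_n\to U$ in $L^2_0$ and $z_n\in\cK(U_n)$, a subsequence converges in $C_{loc}(\R;X)$ to an element of $\cK(U)$. If $U_n$ is bounded in $C^k$, all derivatives of $Z_n$ of spatial order at most $k$ converge locally uniformly along it.
\end{enumerate}
\end{prop}
\begin{proof}
By Proposition \ref{diss}, $z(t)$ lies in a compact set of states depending only on $R$, and $\mathbb B$ is holomorphic and bounded on a complex neighbourhood of this set. The Duhamel map is therefore a contraction on holomorphic functions in a sector $\{|t|<\tau_R,\ |\arg t|<\pi/4\}$, with Lipschitz dependence on the initial value \cite[Chapter 3]{He}. Starting from every real time and using Cauchy's estimates, we get (i) with $X$ in place of $X^1$. The bound in $X^1$ then follows from \eqref{abs}.

By (i), the lower-order terms of \eqref{N} and all their time derivatives are bounded in $L^2$. Interior estimates for $\Delta^2$ bound every $\partial_t^lZ$ successively in $H^4_{loc}$, $W^{4,p}_{loc},\dots,W^{k+4,p}_{loc}$ for all $p<\infty$. This gives (ii), and (iii) follows from the Arzel\`a--Ascoli theorem.
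\end{proof}

We use Aronszajn's theorem \cite{Ar} in the following form. If a $C^2$ vector-valued function $Y$ on a connected open set satisfies locally $|\Delta Y|\le C(|Y|+|\nabla Y|)$ and vanishes to infinite order at a point, then $Y\equiv0$. The idea of using complex time to obtain an elliptic system goes back to Masuda \cite{Ma}.

\begin{prop}[Unique continuation]\label{ucp}
Let $U\in\cU$ and $z_1,z_2\in\cK(U)$. If $z_1(t)$ and $z_2(t)$ have the same Taylor series at $x_0$ for every $t\in\R$, then $z_1=z_2$.
\end{prop}
\begin{proof}
Let $Y(x,t+i\tau)$ be the difference of the vectors $(\varphi,\Delta\varphi,\uu,\varpi)$, $\varpi=\curl\uu$, of the two solutions. It is smooth, and harmonic in $(t,\tau)$. Each solution satisfies
\begin{gather*}
\Delta(\Delta\varphi)=U-\varphi'-\uu\cdot\nabla\varphi+F''(\varphi)\Delta\varphi+F'''(\varphi)\nabla\varphi\cdot\nabla\varphi,\\
\Delta\uu=\nabla^\perp\varpi,\qquad \nu\Delta\varpi=\varpi'+\uu\cdot\nabla\varpi-\{\varphi,\Delta\varphi\}-\curl\ff .
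\end{gather*}
Hence $|\Delta_{x,t,\tau}Y|\le C(|Y|+|\nabla_{x,t,\tau}Y|)$ locally. Since $\partial_\tau Y=i\partial_tY$, all derivatives of $Y$ vanish at $(x_0,0,0)$, and Aronszajn's theorem applies.
\end{proof}

Fix $U$ and a bounded set $\mathcal Y$ of states whose phases take values in a fixed compact subinterval of $I$. An \emph{$\eta$-trajectory} is a mild solution $z:\R\to\mathcal Y$ of \eqref{abs} with an additional forcing term of norm at most $\eta$ in $L^\infty(\R;X^0)$. The following covering argument is the one used for exponential attractors \cite{EMZ}.

\begin{lemma}\label{cover}
There are $C_0$ and $d_*$, depending only on $\mathcal Y$, such that any two $\eta$-trajectories satisfy
\begin{equation}\label{lip}
\sup_{0\le t\le1}\|z_1(t)-z_2(t)\|_X+\|z_1(1)-z_2(1)\|_{X^{7/8}}\le C_0\big(\|z_1(0)-z_2(0)\|_X+\eta\big).
\end{equation}
For $0<\eta\le1$, the set $\mathcal Y_\eta$ of values of all $\eta$-trajectories is covered by $C\eta^{-d_*}$ sets of diameter at most $\eta$ in $X$.
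\end{lemma}
\begin{proof}
Since $\mathbb B$ is Lipschitz on $\mathcal Y$, \eqref{lip} follows from Duhamel's formula and the singular Gronwall lemma. By compactness, the ball of radius $2C_0$ in $X^{7/8}$ is covered by some number $N_0\ge2$ of sets of diameter $1/2$ in $X$. Every point of $\mathcal Y_\eta$ has the form $z(1)$ with $z(0)\in\mathcal Y_\eta$. So if $n$ sets of diameter $\rho\ge\eta$ cover $\mathcal Y_\eta$, then by \eqref{lip} so do $nN_0$ sets of diameter $\rho/2$. Iterate, and take $d_*=\log_2N_0$.
\end{proof}
In particular, the upper box dimension $\dim_B\mathcal A(U)$ in $X$ is finite.

\section{Determination by a Single Phase Sensor}

\begin{theorem}[One sensor determines the trajectory]\label{main}
Assume \emph{\textbf{[A1]}--\textbf{[A3]}}. There is a residual set $\cU^\circ\subset\cU$ with the following property. If $U\in\cU^\circ$ and $(\varphi_1,\uu_1),(\varphi_2,\uu_2)\in\cK(U)$ satisfy
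\[
\varphi_1(x_0,t)=\varphi_2(x_0,t)\qquad\text{for all $t$ in some nonempty open interval},
\]
then $\varphi_1=\varphi_2$ and $\uu_1=\uu_2$ in $\Omega\times\R$.
\end{theorem}

The rest of this section is devoted to the proof.

\subsection{The linearised system with an oscillating source}

Treat the derivatives $\partial^j\db^k\partial_t^l\varphi$, and the derivatives $\partial^j\db^k\partial_t^l\Psi$ with $j+k\ge1$, as independent variables. Let $\cR$ be the complex algebra of functions generated by them and by the $F^{(k)}(\varphi)$. It has countable dimension, and $\partial,\db,\partial_t$ and complex conjugation act on it. We write $g[z]$ or $g[Z]$ for the function of $(x,t)$ obtained by evaluating $g\in\cR$ on a trajectory. We say that $g$ has \emph{type} $(j,k)$ if it is a sum of monomials each containing at most $j$ $\partial$'s and $k$ $\db$'s in total. It has \emph{order} $n$ if it is a sum of monomials each containing at most $n$ space derivatives in total.

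Let $L$ be the linearisation of $\cN$. For indeterminates $p,q$, let $L(p,q)$ be obtained from $L$ by replacing $\partial,\db$ with $P=p+\partial$ and $Q=q+\db$. We look for $w=(w_1,w_2)$ with $L(p,q)w=(p^2q^2,0)$, that is,
\begin{align}
P^2Q^2w_1+\tfrac1{16}\partial_tw_1+\tfrac i8\big(\beta Pw_1-\bar\beta Qw_1+\bar\alpha Qw_2-\alpha Pw_2\big)-\tfrac14PQ\big(F''(\varphi)w_1\big)&=p^2q^2,\label{L1}\\
P^2Q^2w_2-\tfrac1{4\nu}PQ\partial_tw_2+\kappa P^2(\alpha Qw_1-\beta Qw_2)-\kappa Q^2(\bar\alpha Pw_1-\bar\beta Pw_2)&=0.\label{L2}
\end{align}
The operator $p^{-2}q^{-2}L(p,q)$ is the identity plus a polynomial in $p^{-1},q^{-1}$ without constant term. So there is a unique formal solution
\[
w=\sum_{a,b\le0}p^aq^bw_{ab},\qquad w_{ab}\in\cR^2,\qquad w_{00}=(1,0).
\]
By induction and the observation after \eqref{N}, $w_{ab}$ has type $(-a,-b)$, and its monomials contain at most $-a-b$ derivatives, time derivatives included. Since $\cN$ is real, $\overline{w_{ab}}=w_{ba}$.

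For real $\chi\in C_c^\infty(\omega)$ we define $w^\chi$ in the same way by $L(p,q)w^\chi=(P^2Q^2\chi,0)$. The coefficient $w_{ab}^\chi$ is a finite sum of elements of type $(-a,-b)$ multiplied by derivatives of $\chi$. We have $w^\chi_{00}=(\chi,0)$, and $w^\chi=w$ on any open set where $\chi=1$. Unless stated otherwise, $\chi$ is fixed and equals $1$ near $x_0$.

A \emph{profile} is a real-valued finite sum $\theta(y)=\sum_{\xi\ne0}c_\xi e^{i\xi\cdot y}$. For $a,b\in\mathbb Z$ put
\[
\theta_{ab}(y)=\sum_\xi c_\xi\,p(\xi)^aq(\xi)^be^{i\xi\cdot y},\qquad p(\xi)=\tfrac i2(\xi_1-i\xi_2),\quad q(\xi)=\tfrac i2(\xi_1+i\xi_2).
\]
Then $\partial\theta_{ab}=\theta_{a+1,b}$, $\db\theta_{ab}=\theta_{a,b+1}$ and $\overline{\theta_{ab}}=\theta_{ba}$. The functions $p(\xi)^aq(\xi)^b$ are linearly independent. Hence \emph{finitely many of the numbers $\theta_{ab}(0)$ can be prescribed arbitrarily, subject only to $\overline{\theta_{ab}(0)}=\theta_{ba}(0)$.}

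For an integer $r\ge8$ and $0<\delta\le1$ define the real-valued source and corrector
\begin{equation}\label{VW}
V=\Delta^2\Big(\chi\,\theta\Big(\frac{x-x_0}{\delta}\Big)\Big)\in\cU_0,\qquad
W[z]=\sum_{a+b\ge4-r}\delta^{-a-b}\,\theta_{ab}\Big(\frac{x-x_0}{\delta}\Big)\,w^\chi_{ab}[z].
\end{equation}
The corresponding element of $X^1$ is $\mathbf W[z]=(W_1-\langle W_1\rangle,\nabla^\perp W_2)$.

We write $[\,\cdot\,]_j$ for the supremum over $t\in\R$ of the $C^{j,1/2}$ norm on a closed disc in $B$. Estimates in these norms are asserted for every such disc and all $j,l\ge0$. The constants do not depend on $\delta$, and are uniform when $\theta$ ranges over a bounded subset of a finite-dimensional space of profiles. A family $Z_\delta$ of smooth pairs, with phases in a fixed compact subset of $I$, is \emph{$r$-tame} if
\[
[\partial_t^lZ_\delta]_j\le C(1+\delta^{r-j}).
\]
Since $(1+\delta^{r-i})(1+\delta^{r-j})\le4(1+\delta^{r-i-j})$, such a family satisfies
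\begin{equation}\label{tame}
[\partial_t^lg[Z_\delta]]_j\le C(1+\delta^{r-n-j})\qquad\text{for $g\in\cR$ of order $n$}.
\end{equation}

\begin{lemma}\label{lin}
(i) Suppose that the phases of $Z_\delta$ lie in a fixed compact subset of $I$, $[\partial_t^lZ_\delta]_3\le C$ and $[\partial_t^l\cN(Z_\delta)]_j\le C(1+\delta^{r-4-j})$. Then $Z_\delta$ is $r$-tame.

(ii) Along an $r$-tame family,
\[
[\partial_t^lW]_j\le C\delta^{-j-1/2},\qquad |\partial_t^l\langle W_1\rangle|\le C\delta^r,\qquad
\big[\partial_t^l\big(LW-\tfrac1{16}(V,0)\big)\big]_j\le C\delta^{r-j-15/2}.
\]

(iii) If $z$ is a fixed stationary solution with source in $\cU$, then $\|(\mathbb A-\mathbb B'(z))\mathbf W[z]-(V,0)\|_{X^0}\le C\delta^{r-8}$.
\end{lemma}
\begin{proof}
(i) Suppose the tame bounds hold up to the index $j+3$ for all $l$. The lower-order part of $\cN$ has order $4$ and its factors have order $3$. As in \eqref{tame}, its norm $[\,\cdot\,]_j$ and those of its time derivatives are at most $C(1+\delta^{r-4-j})$. The interior Schauder estimate for $\Delta^2$ gives the bounds for the index $j+4$.

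(ii) The first estimate follows from \eqref{tame} and $[\theta_{ab}(\cdot/\delta)]_j\le C\delta^{-j-1/2}$. The coefficient $w^\chi_{ab}$ has $r+a+b$ bounded space derivatives, and integrating by parts that many times gives the second. By the definition of $w^\chi$,
\[
LW-\tfrac1{16}(V,0)=\sum_{4-r\le a+b\le7-r}\delta^{-a-b}\,\theta_{ab}\Big(\frac{x-x_0}\delta\Big)\rho_{ab},
\]
where $\rho_{ab}$ has order $4-a-b\le r$. Thus $[\partial_t^l\rho_{ab}]_j\le C\delta^{-j}$, which gives the third.

(iii) If a field $\mathbf g$ has compact support in $B$, then
\begin{equation}\label{curl}
\|\mathbb P\mathbf g\|\le C\|\curl\mathbf g\|.
\end{equation}
Indeed, on $B$ any $\vv\in\mathbb G_{div}$ equals $\nabla^\perp\psi$ with $\|\psi\|_{L^2(B)}\le C\|\vv\|$, and $(\mathbf g,\vv)=-(\curl\mathbf g,\psi)$. The linearised momentum operator, without pressure, maps $\mathbf W$ to a field supported in $\omega$ with curl $-16\nu(LW)_2$. So (iii) follows from (ii) and \eqref{curl}.
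\end{proof}

\begin{prop}[Removal of the ripple]\label{ripple}
Let $U\in\cU$, $\varepsilon=\delta^{r+1/2}$ and $U_\delta=U+\varepsilon V$. Then $U_\delta\to U$ in $C^{r-5}$. The following statements hold for small $\delta$, uniformly in $z\in\cK(U_\delta)$.
\begin{enumerate}
\item[(i)] $Z$ is $r$-tame, $[\varepsilon\partial_t^lW]_j\le C\delta^{r-j}$, and $\tilde Z=Z-\varepsilon W[z]$ is $(2r-3)$-tame.
\item[(ii)] $\tilde z=z-\varepsilon\mathbf W[z]$ is a $C\delta^{2r-7}$-trajectory for the source $U$, in a set $\mathcal Y$ that depends only on $\|U\|$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $[\varepsilon V]_j\le C\delta^{r-4-j}$. Proposition \ref{reg}(ii) and Lemma \ref{lin} show that $Z$ is $r$-tame and give the bound on $\varepsilon W$. By Taylor's formula,
\[
\cN(\tilde Z)=S_U-\varepsilon\big(LW-\tfrac1{16}(V,0)\big)+\mathcal Q,
\]
where each term of $\mathcal Q$ has at most four space derivatives and at least two factors coming from $\varepsilon W$. Hence $[\partial_t^l\mathcal Q]_j\le C\delta^{2r-4-j}$, and
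\[
[\partial_t^l(\cN(\tilde Z)-S_U)]_j\le C\delta^{2r-7-j}.
\]
Lemma \ref{lin}(i) completes (i). The difference of the momentum operators evaluated at $\tilde z$ and $z$ is supported in $\omega$, and the constant $\varepsilon\langle W_1\rangle$ contributes $O(\delta^{2r})$. So the last estimate and \eqref{curl} give the error bound in (ii). Finally $\tilde z-z\to0$ in $X$, so $\mathcal Y$ can be taken to be a small neighbourhood of the absorbing set of Proposition \ref{diss} for $R=\|U\|+1$.
\end{proof}

\subsection{Quantities that can be read at the sensor}

Define a derivation $D$ from $\cR$ to formal series in $p,q$ by the chain rule and
\[
D(\partial^j\db^k\partial_t^lZ)=P^jQ^k\partial_t^lw .
\]
Write $D=\sum_{a,b\in\mathbb Z}p^aq^bD_{ab}$. Each $D_{ab}$ is a derivation of $\cR$, and
\begin{equation}\label{comm}
D_{ab}\,\partial=\partial D_{ab}+D_{a-1,b},\qquad D_{ab}\,\db=\db D_{ab}+D_{a,b-1}.
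\end{equation}
If $g$ has type $(j,k)$, then $D_{ab}g=0$ unless $a\le j$ and $b\le k$. By \eqref{VW}, the height $W_1(x_0,t)$ of the ripple is given by an element of
\[
\cL=\operatorname{span}\{D_{ab}\varphi:\ a,b\le0\}.
\]
For $g\in\cR$ and $U\in\cU$ put
\[
|g|_U=\sup\{|g[z](x_0,t)|:\ z\in\cK(U),\ t\in\R\},\qquad \dist_U(g)=\inf_{g'\in\cL}|g-g'|_U .
\]
By Proposition \ref{reg} and translation invariance, both quantities are upper semicontinuous in $U$.

\begin{definition}
An element $g\in\cR$ is \emph{readable} if $\dist_U(g)=0$ for all $U$ in a residual subset of $\cU$. The set of readable elements is denoted by $\cG$.
\end{definition}

By upper semicontinuity, $g$ is readable as soon as $\{U:\dist_U(g)<\eta\}$ is dense for every $\eta>0$. The set $\cG$ is a vector space containing $\cL$. Its dimension is countable, so
\[
\cU_1=\{U\in\cU:\ \dist_U(g)=0\text{ for all }g\in\cG\}
\]
is residual. The next lemma produces new readable elements from old ones.

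\begin{lemma}[Amplification]\label{amp}
Let $a\in\mathbb Z$ and let $C_1\ge|a|$ be an integer. Suppose that for all large $b$ there is $g_b\in\cG$ of type $(C_1,b+C_1)$ with
\[
D_{ab}g_b=h+h_b+\rho_b,
\]
where $h\in\cR$ is fixed, $h_b\in\cG$, and $\rho_b\to0$ in a fixed finite-dimensional subspace of $\cR$. Then $h\in\cG$.
\end{lemma}
\begin{proof}
Fix $U\in\cU$ and a large $b$. Put $g=g_b$, $r=a+b-1$ and $n=b+2C_1$, so that $g$ has order $n\le2r-3$. The indices $(a',b')$ with $a'\le C_1$, $b'\le b+C_1$ and $a'+b'\ge a+b$ are finite in number and satisfy $a'<b'$. So there is a profile with $\theta_{ab}(0)=1$ and $\theta_{a'b'}(0)=0$ for all the others. Let $U_\delta$ be as in Proposition \ref{ripple}. We claim that
\begin{equation}\label{ampl}
|D_{ab}g-\delta^{1/2}g|_{U_\delta}\le C\delta^{1/2}.
\end{equation}

Let $z\in\cK(U_\delta)$. By Proposition \ref{ripple}(i), $g[\tilde Z]$ is bounded near $x_0$, and the quadratic Taylor remainder of $g$ at $Z$ in the direction $-\varepsilon W$ is $O(\delta^{2r-n})$. Hence, at $x_0$,
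\[
g[Z]=\varepsilon\,dg[Z]W+O(1)=\varepsilon\sum_{a',b'}\delta^{-a'-b'}\theta_{a'b'}(0)\,g_{a'b'}[Z]+O(1).
\]
The sum is finite and $g_{a'b'}$ has order $n-a'-b'$. Moreover $g_{a'b'}=D_{a'b'}g$ when $a'+b'\ge n+4-r$, since the truncation in \eqref{VW} does not affect these terms. For large $b$ this covers all indices with $a'+b'\ge a+b$, and they contribute exactly $\delta^{-1/2}D_{ab}g[Z]$. For the others $a'+b'\le r$, and by \eqref{tame} they contribute $O(\varepsilon\delta^{-r}+\varepsilon\delta^{r-n})=O(1)$. This proves \eqref{ampl}.

Now let $\eta\in(0,1)$, and let $k$ be any integer exceeding the order of all elements of the finite-dimensional subspace. By Proposition \ref{reg}(ii) we can choose $b$ so large that $r-5\ge k$ and $|\rho_b|_{U'}<\eta$ whenever $\|U'-U\|_{C^k}<1$. By \eqref{ampl}, for small $\delta$ the open set
\[
\{U'\in\cU:\ \|U'-U\|_{C^k}<\eta,\quad |D_{ab}g_b-\delta^{1/2}g_b|_{U'}<\eta\}
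\]
is nonempty, so it contains some $U'\in\cU_1$. Since $\delta^{1/2}g_b-h_b\in\cG$, we get $\dist_{U'}(h)<2\eta$. Thus $h$ is readable.
\end{proof}

We apply this lemma to generating series. Let $\zeta$ be an indeterminate and $e_k=\zeta^k/k!$. A series $H=\sum_{k\ge0}H^{[k]}e_k\in\cR[[\zeta]]$ is \emph{admissible} if $H^{[k]}$ has type $(C,k+C)$ for some $C$ independent of $k$. The derivations $D_{ab}$ act on the coefficients.

\begin{lemma}\label{extract}
Let $H\in\cG[[\zeta]]$ be admissible and let $a\in\mathbb Z$. Suppose that
\[
D_{ab}H=\sum_{n\ge n_0}H_n\,e_{b+n}\qquad\text{for all large }b,
\]
with $n_0\in\mathbb Z$ and $H_n\in\cR[[\zeta]]$ independent of $b$. Then every $H_n$ belongs to $\cG[[\zeta]]$.
\end{lemma}
\begin{proof}
Fix $k\ge n_0$. Comparing the coefficients of $e_{b+k}$ gives
\[
D_{ab}H^{[b+k]}=\sum_{j=0}^{k-n_0}\binom{b+k}{j}H^{[j]}_{k-j}.
\]
We show by downward induction on $j$ that $H^{[j]}_{k-j}\in\cG$. Divide the identity by $\binom{b+k}{j}$. The terms with larger index are readable by the induction hypothesis, and those with smaller index tend to zero as $b\to\infty$. Lemma \ref{amp} applies.
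\end{proof}

\begin{prop}\label{algebra}
Let $\cH$ be the space of all $g\in\cR$ such that $\partial^j\db^kg$ is readable for all $j,k\ge0$. Then $\cH$ is invariant under every $D_{ab}$, and it contains $\beta$ and all powers of $\alpha$.
\end{prop}
\begin{proof}
\emph{Step 1. Leading coefficients.} Write $w=w^{(0)}+p^{-1}w^{(1)}+\cdots$. The coefficient of $p^2$ in \eqref{L1}--\eqref{L2} and the coefficient of $p$ in \eqref{L1} give
\begin{equation}\label{lead}
w_1^{(0)}=1,\qquad (Q-\kappa\beta)Qw_2^{(0)}=-\kappa\alpha q,\qquad
Q^2w_1^{(1)}=\tfrac14QF''(\varphi)-\tfrac i8\beta+\tfrac i8\alpha w_2^{(0)} .
\end{equation}
In particular $w_2^{(0)}=-\kappa\alpha q^{-1}+\cdots$. By conjugation, the coefficient of $p^{-1}q^0$ in $w_2$ is $\kappa\bar\alpha$. Since $D\alpha=Qw_1$ and $D\beta=Qw_2$, we obtain
\begin{equation}\label{table}
\begin{gathered}
D_{01}\alpha=1,\qquad D_{0b}\alpha=0\ \ (b\ne1),\qquad D_{-1,-1}\alpha=-\tfrac i8\beta,\qquad D_{-1,1}\beta=\kappa\bar\alpha,\\
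D_{0b}\beta=0\ \ (b\ge1),\qquad D_{00}\beta=-\kappa\alpha,\qquad D_{0,-1}\beta=\kappa\db\alpha-\kappa^2\alpha\beta .
\end{gathered}
\end{equation}
For $g\in\cR$ let $\hat g=\sum_k(\db^kg)e_k$. This series is admissible, and \eqref{comm} gives, for large $b$,
\begin{equation}\label{hat}
D_{ab}\,\hat g=\sum_n\widehat{D_{a,-n}g}\;e_{b+n},
\end{equation}
where $n$ is bounded below independently of $b$.

\emph{Step 2. A readable series.} For a formal pseudodifferential operator $A=\sum_{k\ge k_0}A_k\db^{-k-1}$ with coefficients in $\cR$, set $K_A=\sum_{k\ge0}(-1)^kA_ke_k$. For $k\ge0$ the composition rule is $\db^{-k-1}g=\sum_j(-1)^j\binom{k+j}{j}(\db^jg)\db^{-k-j-1}$. With a prime denoting $d/d\zeta$ in this proof, it follows that
\[
K_{Ag}=K_A\,\hat g,\qquad K_{A\db}=-K_A',\qquad K_{\db^{-1}}=1,\qquad K_{\db^{-2}}=-\zeta .
\]
By \eqref{lead}, $w_1^{(1)}$ is the symbol, with $q$ in place of $\db$, of the operator
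\[
\tfrac14\db^{-1}F''(\varphi)-\tfrac i8\db^{-2}\beta-\tfrac{i\kappa}8\,\db^{-2}\alpha\,\db^{-1}(\db-\kappa\beta)^{-1}\alpha\,\db .
\]
Let $y$ and $h$ be the series $K_A$ for $A=\db^{-2}\alpha\db^{-1}$ and $A=\db^{-2}\alpha\db^{-1}(\db-\kappa\beta)^{-1}$. They solve
\begin{equation}\label{ode}
y'=\zeta\hat\alpha,\qquad h'+\kappa\hat\beta h=-y,\qquad y(0)=h(0)=0 .
\end{equation}
By induction, $y^{[k]}$ and $h^{[k]}$ have type $(0,k)$, so all series to which we apply Lemma \ref{extract} below are admissible. The coefficients of $w_1^{(1)}$ lie in $\cL$. Therefore
\[
K:=\tfrac14\widehat{F''(\varphi)}+\tfrac i8\zeta\hat\beta+\tfrac{i\kappa}{8}(\hat\alpha h)'\in\cG[[\zeta]].
\]

\emph{Step 3. The series $\hat\alpha$ is readable.} Let $b$ be large. Dots stand for terms $H_ne_{b+n}$, with $H_n$ independent of $b$ and $n$ larger than in the terms displayed. By \eqref{table}, \eqref{hat} and \eqref{ode},
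\[
D_{0b}\hat\varphi=e_b,\qquad D_{0b}\hat\alpha=e_{b-1},\qquad D_{0b}\hat\beta=-\kappa\hat\alpha\,e_b+\cdots,\qquad D_{0b}y=\zeta e_b-e_{b+1}.
\]
Put $\lambda=\kappa^2\hat\alpha h-\zeta$. Applying $D_{0b}$ to the equation for $h$ gives
\[
(D_{0b}h)'+\kappa\hat\beta\,D_{0b}h=\sum_{n\ge0}R_ne_{b+n},\qquad R_0=\lambda,
\]
with $R_n$ independent of $b$. The unique solution vanishing at $\zeta=0$ is $\sum_{n\ge1}h_ne_{b+n}$, where $h_0=0$ and $h_{n+1}=R_n-h_n'-\kappa\hat\beta h_n$. Consequently
\begin{align}
D_{0b}h&=\lambda\,e_{b+1}+\cdots,\qquad\qquad D_{0b}K=\tfrac{i\kappa}8\,h\,e_{b-2}+\cdots,\label{c1}\\
D_{0b}(\hat\alpha^j\lambda)&=\big(j\hat\alpha^{j-1}\lambda+\kappa^2\hat\alpha^jh\big)e_{b-1}+\kappa^2\hat\alpha^{j+1}\lambda\,e_{b+1}+\cdots.\label{c2}
\end{align}
We use Lemma \ref{extract} repeatedly. By \eqref{c1}, first $h$ and then $\lambda$ belong to $\cG[[\zeta]]$. By \eqref{c2} with $j=0$ and $j=1$, so do $\hat\alpha\lambda$ and $\hat\alpha^2\lambda$. By \eqref{c2} with $j=2$, so does
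\[
2\hat\alpha\lambda+\kappa^2\hat\alpha^2h=3\hat\alpha\lambda+\zeta\hat\alpha .
\]
Hence $\zeta\hat\alpha\in\cG[[\zeta]]$, which means that $\db^k\alpha\in\cG$ for all $k\ge0$.

\emph{Step 4. Mixed derivatives and powers.} Let $\cH_j$ be the space of $g$ such that $\partial^l\db^kg\in\cG$ for $l\le j$ and all $k$. It is invariant under $\db$. By \eqref{hat} and Lemma \ref{extract}, $\cH_0$ is invariant under every $D_{ab}$. By \eqref{comm} and induction, so is each $\cH_j$, and hence so is $\cH=\bigcap_j\cH_j$.

Step 3 says that $\alpha\in\cH_0$. If $\alpha\in\cH_j$, then \eqref{table} gives $\beta\in\cH_j$ and next $\bar\alpha\in\cH_j$. Thus $\partial\alpha=\db\bar\alpha\in\cH_j$, so $\alpha\in\cH_{j+1}$. This shows that $\alpha,\beta\in\cH$.

Finally suppose $\alpha^n\in\cH$, $n\ge1$. Applying $D_{-1,-1}$ gives $\alpha^{n-1}\beta\in\cH$. Applying $D_{0,-1}$ to this element gives $\frac\kappa n\db(\alpha^n)-\kappa^2\alpha^n\beta\in\cH$, so $\alpha^n\beta\in\cH$. Applying $D_{00}$ gives $\alpha^{n+1}\in\cH$.
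\end{proof}

\subsection{Stationary solutions}

Generic finiteness of the set of stationary solutions is classical when every equation is perturbed \cite{FT77}. Here only the phase equation is perturbed, and the usual surjectivity condition is not available. We replace it by an infinite-rank condition tested on rapidly oscillating functions, a device borrowed from Henry \cite{He2}. We use Smale's theorem \cite{Sm}: the critical values of a smooth Fredholm map between separable Banach manifolds form a meagre set. In particular, the whole image is meagre if the index is negative.

\begin{prop}\label{stat}
There is an open dense set $\cU_2\subset\cU$ such that, for $U\in\cU_2$, there are finitely many stationary solutions and their values $\varphi(x_0)$ are pairwise distinct.
\end{prop}
\begin{proof}
Fix $k\ge30$ and let $\mathcal P$ be the closure of $\cU_0$ in $H^k$. For states $z\in X^1$ and $V\in\mathcal P$ put
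\[
\cE(z,V)=\mathbb Az-\mathbb B(z)-(U_*+V,\mathbb P\ff)\in X^0 .
\]
The derivative $\partial_z\cE$ is Fredholm of index $0$. We call $z$ nondegenerate if it is invertible.

\emph{Step 1. The cokernel.} Let $\cE(z,V)=0$ and let $(\psi,\vv)\ne0$ be orthogonal to the range of $d\cE(z,V)$. We claim that the symmetric gradient $\nabla^s\vv$ does not vanish identically on $\omega$.

Varying $V$ shows that $\psi$ is constant on $\omega$. Varying $\uu$ gives $|(\mathcal S\ww,\vv)|\le C\|\nabla\ww\|$ for $\ww\in D(\mathcal S)$, so $\vv\in\mathbb V_{div}$. For some constant $c$ and some pressure $\pi^*$,
\[
\Delta^2\psi-F''(\varphi)\Delta\psi-\uu\cdot\nabla\psi+2\dv(\nabla^s\vv\,\nabla\varphi)=c,\qquad
-\nu\Delta\vv-2\nabla^s\vv\,\uu+\psi\nabla\varphi+\nabla\pi^*=0 .
\]
By interior regularity, $\psi$ and $\vv$ are of class $C^4$ in $\Omega$. Suppose that $\nabla^s\vv=0$ on $\omega$. Then $c=0$ and $\vv$ is a rigid motion on $\omega$. Subtract this rigid motion from $\vv$ and the constant value from $\psi$. The equations still hold, with a different pressure. Since
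\[
2\dv(\nabla^s\vv\,\nabla\varphi)=\Delta\vv\cdot\nabla\varphi+2\nabla^s\vv:\nabla^2\varphi,\qquad
\curl(2\nabla^s\vv\,\uu)=\uu\cdot\nabla\curl\vv+O(|\nabla\vv|),
\]
and $\Delta\vv=\nabla^\perp\curl\vv$, Aronszajn's theorem applies to the modified vector $(\psi,\Delta\psi,\vv,\curl\vv)$, which vanishes on $\omega$. So the original $\psi$ is constant and the original $\vv$ is rigid in all of $\Omega$. As $\langle\psi\rangle=0$ and $\vv\in\mathbb V_{div}$, both vanish, a contradiction.

\emph{Step 2. The Hessian.} We claim that the form $\mathfrak b=(d^2\cE(z,V)[\cdot,\cdot],(\psi,\vv))$ has infinite rank on $\ker d\cE(z,V)$. It involves only the $X^1$ components of its arguments. If these are $(\phi,\ww)$ and $(\phi',\ww')$ and are supported in $\omega$, where $\psi$ is constant, then
\[
\mathfrak b=-2\int_\Omega\nabla^s\vv:(\nabla\phi\otimes\nabla\phi'+\ww\otimes\ww').
\]
By Step 1 there are $\chi\in C_c^\infty(\omega)$ and $\xi\in\R^2$ with $b_0=\int\chi^2\,\nabla^s\vv\,\xi\cdot\xi\ne0$. Use \eqref{VW} with this $\chi$, with $r=13$ and with the profiles $\cos(l\xi\cdot y)$, $l=1,\dots,n$. Call the resulting pairs $(\mathbf W^l,V^l)$.

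Lemma \ref{lin}(iii) and the bound $\|\mathbf W^l\|_{X^1}\le C\delta^{-9/2}$ use only fourteen interior derivatives of $Z$, so they hold here. Since $d\cE$ has closed range, $\delta(\mathbf W^l,V^l)$ is within $O(\delta^6)$ of the kernel. Also, uniformly in $\Omega$,
\[
\delta\nabla W_1^l=-l\xi\chi\sin\big(l\xi\cdot(x-x_0)/\delta\big)+O(\delta),\qquad \delta\nabla W_2^l=O(\delta),\qquad \langle W_1^l\rangle=O(\delta^{13}).
\]
By the Riemann--Lebesgue lemma, the matrix of $\mathfrak b$ on the $n$ nearby kernel elements tends to $-b_0\operatorname{diag}(1,4,\dots,n^2)$ as $\delta\to0$. This proves the claim.

\emph{Step 3. Nondegeneracy.} Let $\Sigma_j$ be the set of zeros of $\cE$ at which the range of $d\cE$ has codimension $j$, and let $\operatorname{pr}(z,V)=V$. The set $\Sigma_0$ is a manifold on which $\operatorname{pr}$ is Fredholm of index $0$, and the regular points of $\operatorname{pr}$ are the nondegenerate solutions.

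Let $j\ge1$ and $\sigma_0\in\Sigma_j$, and let $\Pi$ be the orthogonal projection onto the range of $d\cE(\sigma_0)$. Near $\sigma_0$, the set $M=\{\Pi\cE=0\}$ is a manifold on which $\operatorname{pr}$ has index $j$. If $\sigma\in\Sigma_j$ is close to $\sigma_0$, then $\Pi$ maps the range of $d\cE(\sigma)$ onto a space of the same codimension, and so is injective on it. Hence $d\cE(\sigma)$ vanishes on $T_\sigma M$. Thus $\sigma$ is a critical point of the function $(\cE,(\psi,\vv))$ on $M$, where $(\psi,\vv)$ is chosen at $\sigma_0$ as in Step 1.

The Hessian of this function at $\sigma_0$ is $\mathfrak b$. By Step 2, its critical points near $\sigma_0$ lie in a submanifold of $M$ of codimension $j+1$, on which $\operatorname{pr}$ has index $-1$. By Smale's theorem and a countable covering, all stationary solutions are nondegenerate for a dense set of $V\in\mathcal P$.

By Proposition \ref{reg}(iii) and the implicit function theorem, this property is open in $L^2_0$. Where it holds, the stationary solutions locally form finitely many smooth branches. Since $k$ is arbitrary, it holds on an open dense subset of $\cU$.

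\emph{Step 4. Separation.} It remains to exclude that two distinct branches $z_1(U),z_2(U)$ satisfy $\varphi_1(x_0)=\varphi_2(x_0)$ on a nonempty open subset of $\cU$. Suppose they do, and choose $U\in\cU_1$ in that subset. By Lemma \ref{lin}(iii), the derivative of $z_i$ in the direction $V$ of \eqref{VW} is $\mathbf W[z_i]+O(\delta^{r-8})$ in $X^1$. Hence
\[
\sum_{a+b\ge4-r}\delta^{-a-b}\theta_{ab}(0)\big(D_{ab}\varphi[z_1]-D_{ab}\varphi[z_2]\big)(x_0)=O(\delta^{r-8})
\]
for every $r$ and every profile. So $g[z_1](x_0)=g[z_2](x_0)$ for all $g\in\cL$, and then for all $g\in\cG$ because $U\in\cU_1$. By Proposition \ref{algebra}, $z_1$ and $z_2$ have the same Taylor series at $x_0$. Proposition \ref{ucp} gives $z_1=z_2$, a contradiction.
\end{proof}

\subsection{Pairs of trajectories with the same signal}

\begin{prop}\label{rank}
Let $U\in\cU_1\cap\cU_2$, and let $z_1\ne z_2$ in $\cK(U)$ have the same signal on $\R$. Then the space
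\[
E=\{\,t\mapsto g[z_1](x_0,t)-g[z_2](x_0,t)\ :\ g\in\cL\,\}
\]
is infinite-dimensional.
\end{prop}
\begin{proof}
Suppose $\dim E<\infty$. Then $E$ is closed under uniform limits. As $U\in\cU_1$, it contains the corresponding differences for all $g\in\cG$.

Let $\mathcal O$ be the integral domain of complex-valued real-analytic functions of $t\in\R$. Let $\mathbb L$ and $\mathbb K\subset\mathbb L$ be the fraction fields of $\mathcal O[[x-x_0]]$ and $\mathbb C[[x-x_0]]$. The derivation $\partial_t$ of $\mathbb L$ vanishes on $\mathbb K$, and hence on every element algebraic over $\mathbb K$. Let $E_{\mathbb K}$ be the $\mathbb K$-span of $E$, which is finite-dimensional. We use the following observation.
\begin{quote}
$(*)$ If $s_1\ne s_2$ in $\mathbb L$ and $s_1^n-s_2^n\in E_{\mathbb K}$ for all $n$, then $\partial_ts_1=\partial_ts_2=0$.
\end{quote}
Indeed, by counting dimensions there is a nonzero polynomial $G$ over $\mathbb K$ with $G(s_1)=G(s_2)$ and $s_1G(s_1)=s_2G(s_2)$. Then $G(s_1)=G(s_2)=0$.

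Let $T_ig\in\mathbb L$ be the Taylor series of $g[z_i]$ at $x_0$, and put $\alpha_i=T_i\alpha$, $\beta_i=T_i\beta$. For $g\in\cH$, all coefficients of $T_1g-T_2g$ lie in $E$, so $T_1g-T_2g\in E_{\mathbb K}$. The derivation $\mathcal D=8iD_{-1,-1}$ satisfies $\mathcal D\alpha=\beta$. Thus, for every complex polynomial $G$,
\[
\mathcal D^kG(\alpha)=\sum_{l=0}^kG^{(l)}(\alpha)B_{kl},\qquad B_{kk}=\beta^k,\qquad B_{10}=0,
\]
with $B_{kl}\in\cR$ independent of $G$. These elements lie in $\cH$ by Proposition \ref{algebra}. By $\mathbb K$-linearity,
\begin{equation}\label{rel}
\sum_{l=0}^k\Big(G^{(l)}(\alpha_1)\,T_1B_{kl}-G^{(l)}(\alpha_2)\,T_2B_{kl}\Big)\in E_{\mathbb K}
\end{equation}
for all $k\ge0$ and all polynomials $G$ over $\mathbb K$. There are three cases.
\begin{itemize}
\item Some $\alpha_i$ depends on $t$. Then \eqref{rel} with $k=0$ and $(*)$ give $\alpha_1=\alpha_2$, and this element is transcendental over $\mathbb K$. With $k=1$ we get $G'(\alpha_1)(\beta_1-\beta_2)\in E_{\mathbb K}$ for all $G$, so $\beta_1=\beta_2$.
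\item The $\alpha_i$ lie in $\mathbb K$ and are different. Choosing $G$ by Hermite interpolation gives $\beta_i^k\in E_{\mathbb K}$ for all $k$ and $i=1,2$. So the $\beta_i$ are algebraic over $\mathbb K$ and independent of $t$.
\item We have $\alpha_1=\alpha_2\in\mathbb K$. Choosing $G(s)=(s-\alpha_1)^k$ gives $\beta_1^k-\beta_2^k\in E_{\mathbb K}$. By $(*)$, the $\beta_i$ are equal or are both independent of $t$.
\end{itemize}
So either $(\alpha_1,\beta_1)=(\alpha_2,\beta_2)$, or all four series are independent of $t$.

In the latter case, \eqref{s1} evaluated at $x_0$ is an autonomous scalar differential equation for the common signal. The signal is therefore monotone, and it converges as $t\to\infty$. By Proposition \ref{reg}(iii), a sequence of forward translates of $(z_1,z_2)$ converges to a pair whose Taylor series at $x_0$ are independent of $t$. Proposition \ref{ucp}, applied to each limit and its translates, shows that both limits are stationary. They have the same signal, so they coincide because $U\in\cU_2$. Since $\alpha_i$ and $\beta_i$ are unchanged in the limit, we again get $(\alpha_1,\beta_1)=(\alpha_2,\beta_2)$.

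Together with the equality of the signals, this says that $z_1$ and $z_2$ have the same Taylor series at $x_0$. By Proposition \ref{ucp} they coincide, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For $\gamma>0$ let $\mathcal B_\gamma(U)$ be the set of pairs $(z_1,z_2)\in\cK(U)^2$ that have the same signal on $\R$ and satisfy $\|z_1(0)-z_2(0)\|_X\ge\gamma$. By Proposition \ref{reg}(iii) it is compact, and
\[
\mathcal O_\gamma=\{U\in\cU:\ \mathcal B_\gamma(U)=\emptyset\}
\]
is open. We show that $\mathcal O_\gamma$ is dense. Since signals are analytic and $\cK(U)$ is translation invariant, the theorem then holds with $\cU^\circ=\bigcap_n\mathcal O_{1/n}$.

\emph{Step 1. The family of sources.} Fix $U\in\cU_1\cap\cU_2$. We may assume $\mathcal B_\gamma(U)\neq\emptyset$. Let $d_*$ be given by Lemma \ref{cover} for the set $\mathcal Y$ of Proposition \ref{ripple}(ii). It depends on neither $r$ nor the profiles. Fix an integer $N>8d_*$.

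The space $\cL$ is spanned by its real elements. By Proposition \ref{rank}, analyticity and compactness, there are real $g_1,\dots,g_M\in\cL$, finitely many times $t_j\in[0,1]$ and $s_0>0$ such that the matrix
\[
\Gamma_{ji}(z_1,z_2)=g_i[z_1](x_0,t_j)-g_i[z_2](x_0,t_j)
\]
has $N$-th singular value at least $3s_0$ on $\mathcal B_\gamma(U)$. Write
\[
g_i=\sum_{a,b\le0,\ a+b\ge-J}m^i_{ab}\,D_{ab}\varphi,\qquad \overline{m^i_{ab}}=m^i_{ba},
\]
where $J$ may be taken as large as we like. Put $r=2J+16$ and $\varepsilon=\delta^{r+1/2}$. Choose profiles $\theta^i$, bounded in a fixed finite-dimensional space as $\delta\to0$, with $\theta^i_{ab}(0)=\delta^{J+a+b}m^i_{ab}$ for the indices in this sum. The corresponding $V^i,W^i$ in \eqref{VW} satisfy, along $r$-tame families,
\begin{equation}\label{height}
W_1^i[z](x_0,t)=\delta^J\big(g_i[z](x_0,t)+O(\delta)\big).
\end{equation}
For $c\in[-1,1]^M$ let $U_c=U+\varepsilon\sum_ic_iV^i$. Then $U_c\to U$ in $C^{r-5}$, uniformly in $c$. By Proposition \ref{reg}(iii) and \eqref{height}, for small $\delta$ the matrix
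\[
\Gamma^\delta_{ji}(z_1,z_2)=\delta^{-J}\big(W_1^i[z_1]-W_1^i[z_2]\big)(x_0,t_j)
\]
has $N$-th singular value at least $s_0$ on $\mathcal B_\gamma(U_c)$, for every $c$.

\emph{Step 2. A covering independent of $c$.} For $z\in\cK(U_c)$ let $\tilde z=z-\varepsilon\sum_ic_i\mathbf W^i[z]$. By Proposition \ref{ripple}, $\tilde z$ is an $\eta$-trajectory for the \emph{unperturbed} source $U$, with $\eta=C\delta^{2r-7}$. By Lemma \ref{cover}, all the points $\tilde z(0)$, for all $c$, are covered by $C\delta^{-2rd_*}$ cells of diameter at most $\eta$. If $(z_1,z_2)\in\mathcal B_\gamma(U_c)$, the equality of the signals reads
\begin{equation}\label{sig}
(\tilde\varphi_1-\tilde\varphi_2)(x_0,t_j)+\varepsilon\delta^J\big(\Gamma^\delta(z_1,z_2)\,c\big)_j=O(\delta^{2r}),
\end{equation}
where the error comes from the means $\langle W_1^i\rangle$.

\emph{Step 3. Each pair of cells excludes few parameters.} Suppose that $(z_1,z_2)\in\mathcal B_\gamma(U_c)$ and $(z_1^*,z_2^*)\in\mathcal B_\gamma(U_{c^*})$, and that $\tilde z_k(0)$ and $\tilde z_k^*(0)$ lie in the same cell for $k=1,2$. By \eqref{lip}, $\|\tilde z_k-\tilde z_k^*\|_X\le C\eta$ on $[0,1]$. By Proposition \ref{ripple}(i), it follows that $|z_k-z_k^*|\le C\delta^{r-1}$ on $\Omega\times[0,1]$.

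The space-time derivatives of $z_k$ and $z_k^*$ up to order $r-1$ are bounded near $x_0$. By interpolation, those of order $n\le r-1$ differ by $O(\delta^{r-1-n})$ for $t\in[0,1]$. Since $w_{ab}$ contains at most $-a-b$ derivatives, every term in \eqref{VW} changes by $O(\delta^{r-1})$. Hence
\[
\big|W_1^i[z_k]-W_1^i[z_k^*]\big|(x_0,t_j)\le C\delta^{r-1}.
\]
Subtracting the two versions of \eqref{sig}, we obtain
\[
\big|\Gamma^\delta(z_1,z_2)(c-c^*)\big|\le C\delta^{-J}\big(\eta/\varepsilon+\delta^{r-1}\big)\le C\delta^{r-8-J}=C\delta^{r/2}.
\]
This matrix has $N$ singular values bounded below by $s_0$. Keeping $c$ and $(z_1,z_2)$ fixed, we see that all parameters $c^*$ associated with the given pair of cells lie in a set of Lebesgue measure at most $C\delta^{Nr/2}$.

\emph{Step 4. Conclusion.} Summing over the pairs of cells, the set of $c\in[-1,1]^M$ with $\mathcal B_\gamma(U_c)\ne\emptyset$ has measure at most
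\[
C\,\delta^{-4rd_*}\,\delta^{Nr/2},
\]
which tends to zero because $N>8d_*$. So for small $\delta$ some $U_c$ belongs to $\mathcal O_\gamma$. It is close to $U$ in $C^{r-5}$, and $r$ is arbitrarily large. As $\cU_1\cap\cU_2$ is dense, so is $\mathcal O_\gamma$. \qed

\begin{remark}
The condition $\mathcal B_\gamma(U)=\emptyset$ is open in $L^2_0$, and $U_*$ is arbitrary. Hence the conclusion of Theorem \ref{main} also holds for a residual set of sources in $C^\infty(\bar\Omega)\cap L^2_0$.
\end{remark}

\begin{remark}\label{example}
The conclusion can fail for a particular source at every sensor position. Let $F(s)=(1-s^2)^2/4$, $m=0$, $U=0$ and $\ff=0$. Let $\Omega$ be a disc centred at the origin whose first positive Neumann eigenvalue is less than $1$. A minimiser of $\int\frac12|\nabla\varphi|^2+F(\varphi)$ among functions odd in $x_1$ is nonzero, and with $\uu=\mathbf 0$ it is a stationary solution. Its rotations form a circle of stationary solutions, and the continuous function $\varphi(x_0)$ cannot be injective on a circle.
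\end{remark}

\section{Pointwise Tracking with One Sensor}

Theorem \ref{main} concerns the attractor. We now pass to arbitrary initial states. Given a target solution $z_d=(\varphi_d,\uu_d)$ and a control $h$ added to the source, consider the cost
\[
\mathcal J(\varphi,h)=\frac12\int_0^\infty\big(\varphi(x_0,t)-\varphi_d(x_0,t)\big)^2dt+\frac12\int_0^\infty\|h(t)\|^2dt .
\]
This is an infinite-horizon version of the first cost in \cite{DG}, with one observation point and without the velocity terms.

\begin{theorem}[Asymptotic determination and tracking]\label{track}
Assume \emph{\textbf{[A1]}--\textbf{[A3]}}. Let $U\in\cU^\circ$, and let $z_d$ be the solution with source $U$ starting from any state. Let $z=(\varphi,\uu)$ start from any state, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The source of $z$ is $U$, and $\varphi(x_0,t)-\varphi_d(x_0,t)\to0$ as $t\to\infty$.
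\item[(ii)] $F$ is a polynomial, the source of $z$ is $U+h$ with $h\in L^\infty(0,\infty;L^2_0)$, and $\mathcal J(\varphi,h)<\infty$.
\end{enumerate}
Then $\|\varphi(t)-\varphi_d(t)\|_{H^3}+\|\uu(t)-\uu_d(t)\|_{H^{3/2}}\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Let $t_n\to\infty$. By Proposition \ref{diss} and Duhamel's formula, both solutions are eventually bounded in $X^{7/8}$ and uniformly continuous in $X$. So a subsequence of $(z,z_d)(t_n+\cdot)$ converges in $C_{loc}(\R;X^{3/4}\times X^{3/4})$. In case (ii), $h(t_n+\cdot)\to0$ in $L^2_{loc}(\R;L^2_0)$. In both cases the two limits belong to $\cK(U)$ and have the same signal. They coincide by Theorem \ref{main}, so $\|z(t_n)-z_d(t_n)\|_X\to0$ along the subsequence. As $(t_n)$ was arbitrary, the claim follows.
\end{proof}

Finitely many readings are enough on the attractor. Dimension counts of this kind for analytic families appear in \cite{So,KR}.

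\begin{theorem}[Finitely many samples]
Assume \emph{\textbf{[A1]}--\textbf{[A3]}}. Let $U\in\cU^\circ$ and let $k>2\dim_B\mathcal A(U)$ be an integer. For almost every $(t_1,\dots,t_k)\in(0,\infty)^k$, the map
\[
z(0)\longmapsto\big(\varphi(x_0,t_1),\dots,\varphi(x_0,t_k)\big)
\]
is a homeomorphism of $\mathcal A(U)$ onto a subset of $\R^k$.
\end{theorem}
\begin{proof}
For a pair $\sigma$ of distinct points of $\mathcal A(U)$, let $y_\sigma$ be the difference of their signals. It is analytic and, by Theorem \ref{main}, not identically zero. So each of its zeros is a simple zero of some derivative $y_\sigma^{(l)}$.

Fix integers $l\ge0$, $n\ge1$ and a compact interval $T\subset(0,\infty)$ with rational endpoints. Consider those $\sigma$ for which $|y_\sigma^{(l+1)}|\ge1/n$ on $T$ and $y^{(l)}_\sigma$ has a zero in $T$. This zero is unique, and it is a Lipschitz function of $\sigma$ by Proposition \ref{reg}(i). Hence the tuples $(t_1,\dots,t_k)$ on which some $y_\sigma$ vanishes lie in countably many Lipschitz images of subsets of $\mathcal A(U)^2$. These have Hausdorff dimension less than $k$, and so measure zero. For every other tuple, the map is a continuous injection of a compact set.
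\end{proof}

\section{The CHNS system with the logarithmic potential}

Sections 2--4 use only the analyticity of $F$ on $I$ and Proposition \ref{diss}. For the potential \eqref{log}, Step 2 of the Appendix is replaced by the following lemma. The separation argument is the known two-dimensional one; see \cite{GMT}.

\begin{lemma}\label{sep}
Let $F$ be given by \eqref{log}, and let $U\in L^2_0$ be independent of time with $\|U\|\le R$. Suppose that a solution satisfies \eqref{en} for $t\ge t_1$. Then, for $t\ge t_1+1$, it is bounded in $X^{1/2}$ and $\|\varphi\|_{L^\infty}\le1-c$ with $c>0$. The constants depend only on $R$ and on the constant in \eqref{en}. Bounds of the same kind hold from any positive time up to any finite end of the interval of existence.
\end{lemma}
\begin{proof}
The solution is analytic in $t>0$ with values in $X^1$, which justifies the computation. Let $\|g\|_{-1}=\|\nabla\Delta_N^{-1}g\|$ and $Y=1+\|\varphi'\|_{-1}^2+\nu\|\nabla\uu\|^2$. By \eqref{s1} and $\|\varphi\uu\|\le C\|\nabla\uu\|$, the function $Y$ is comparable to the function $\Lambda$ in \eqref{en}.

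Differentiate \eqref{s1} in time and test with $-\Delta_N^{-1}\varphi'$. Since $F''\ge-C$,
\[
\tfrac12\tfrac{d}{dt}\|\varphi'\|_{-1}^2+\|\nabla\varphi'\|^2\le C\|\varphi'\|^2+\big(\|\uu'\|+C\|\nabla\uu\|\|\nabla\varphi'\|\big)\|\varphi'\|_{-1}.
\]
Square the identity $\uu'+\nu\mathcal S\uu=\mathbb P(\ff-(\uu\cdot\nabla)\uu-\varphi\nabla\mu)$. By Agmon's inequality,
\[
\nu\tfrac d{dt}\|\nabla\uu\|^2+\|\uu'\|^2+\nu^2\|\mathcal S\uu\|^2\le C\big(1+\|\nabla\uu\|^2\|\mathcal S\uu\|+\|\nabla\mu\|^2\big).
\]
With $\|\varphi'\|^2\le\|\varphi'\|_{-1}\|\nabla\varphi'\|$ and Young's inequality, these give $Y'\le CY^2$. By \eqref{en} and Gronwall's lemma, in its uniform version for $t\ge t_1+1$, the function $Y$ is bounded. So $\mu$ and $\uu$ are bounded in $H^1$, and $\varphi$ in $H^2$.

Put $F_1(s)=F(s)+\vartheta_cs^2/2$, so that $-\Delta\varphi+F_1'(\varphi)=\mu+\vartheta_c\varphi$. Testing with $|F_1'(\varphi)|^{p-2}F_1'(\varphi)$ gives
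\[
\|F_1'(\varphi)\|_{L^p}\le\|\mu+\vartheta_c\varphi\|_{L^p}\le C\sqrt p\qquad(p\ge2).
\]
Hence $e^{a|F_1'(\varphi)|}$ is bounded in $L^1$ for every $a>0$. Since $F_1''=\vartheta\cosh^2(F_1'/\vartheta)$, the function $F_1''(\varphi)$ is bounded in $L^8$. Thus $F_1'(\varphi)$ is bounded in $W^{1,4}\subset L^\infty$, which keeps $\varphi$ away from $\pm1$.
\end{proof}

\subsubsection*{Concluding Remarks}

For a generic steady source and a known total mass, one concentration probe carries all the information about the long-time dynamics of the planar CHNS system with constant viscosity and mobility. The result is qualitative. We obtain no stability estimate for the reconstruction, we do not claim that the signal determines an initial state off the attractor, and Theorem \ref{track} does not assert that a control of finite cost exists. The proof perturbs the source near the sensor, and it relies on the factorisation $\Delta=4\partial\db$. Whether a source placed away from the sensor suffices, and whether a similar result holds for strong solutions in three dimensions, are questions that we leave open.

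\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{diss}]
Local existence and uniqueness follow from \cite[Chapter 3]{He}. The solution belongs to $L^2_{loc}(X^1)\cap H^1_{loc}(X^0)$. It continues as long as it stays bounded in $X$ and its phase stays in a compact subset of $I$.

\emph{Step 1. Energy.} The energy $\mathsf E=\frac12\|\uu\|^2+\frac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)$ satisfies
\[
\mathsf E'+\nu\|\nabla\uu\|^2+\|\nabla\mu\|^2=(U,\mu-\langle\mu\rangle)+(\ff,\uu).
\]
Both kinds of potential satisfy $F''\ge-C$ and $F'(s)(s-m)\ge c(|F(s)|+|F'(s)|)-C$. Testing \eqref{s2} with $\varphi-m$ gives
\[
\|\nabla\varphi\|^2+c\int_\Omega\big(|F(\varphi)|+|F'(\varphi)|\big)\le C+C\|\nabla\mu\|\|\nabla\varphi\|.
\]
With $\Lambda=1+\|\nabla\uu\|^2+\|\nabla\mu\|^2$ it follows that $\mathsf E'+c\,\mathsf E+c\Lambda\le C(R)$. Testing \eqref{s2} also with $-\Delta\varphi$, we arrive at
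\begin{equation}\label{en}
\|\uu\|+\|\varphi\|_{H^1}+\int_t^{t+1}\Lambda\le C,\qquad \|\mu\|_{H^1}^2+\|\varphi\|_{H^2}^4\le C\Lambda .
\end{equation}
On the whole interval of existence, $C$ depends on $R$ and $\|z_0\|_X$. After a time $t_1(R,\|z_0\|_X)$, it depends only on $R$.

\emph{Step 2. The bound in $X^{1/2}$.} For the logarithmic potential this is Lemma \ref{sep}. Let $F$ be a polynomial. By \eqref{en}, all $F^{(j)}(\varphi)$ are bounded in $L^4$, so \eqref{s2} gives $\|\varphi\|^2_{H^3}\le C\Lambda$. Moreover,
\[
\|\mathbb B(z)\|_{X^0}^2\le C\big(\|\varphi\|_{H^3}^2+\|\nabla\uu\|^2\big)\big(1+\|\varphi\|_{H^2}^2\big)+C\|\nabla\uu\|^2\|\mathcal S\uu\| .
\]
Testing \eqref{abs} with $\mathbb Az$ yields $\frac d{dt}\|z\|^2_{X^{1/2}}\le C\Lambda(1+\|z\|^2_{X^{1/2}})$. By \eqref{en} and Gronwall's lemma, $z$ is bounded in $X^{1/2}$ on finite intervals. By the uniform Gronwall lemma, the bound depends only on $R$ for $t\ge t_1+1$. In particular $\varphi$ is bounded in $L^\infty$. No time derivative of the source was used.

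\emph{Step 3. Smoothing.} Under the bounds of Step 2, $\|\mathbb B(z)\|_{X^0}\le C(1+\|z\|_X)$. Duhamel's formula on intervals of length one and the singular Gronwall lemma bound $z$ in $X$, so the solution is global. A second application of Duhamel's formula bounds it in $X^{7/8}$. For $t\ge t_1+3$ these bounds depend only on $R$.
\end{proof}

\end{document}
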